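\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\err}{\widetilde\theta}
\newcommand{\pf}[1]{\par\noindent{\bf #1.}\ }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{Sharp open-loop excitation thresholds for a distributed recursive
binary identification algorithm under tampering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Guo and Zhang bounded the squared error of their distributed recursive
projection algorithm for tampered binary observations by
$O(\log r_t/\lambda_t)$, where $r_t$ is the regressor energy and $\lambda_t$
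is the smallest eigenvalue of the network Gram matrix. Least squares needs
$\lambda_t$ to outgrow $\log r_t$ only under feedback. We show that this
algorithm can need it with deterministic regressors and i.i.d.\ noise.
Consider an aperiodic network with bounded deterministic regressors,
$\lambda_t\to\infty$, known constant flip probabilities, an interior
parameter, and nonrandom noise densities that are bounded above and below and
have modulus of continuity $\omega$. We prove that $\log r_t$ can be replaced
by $\log\log\lambda_t+\int_{r_t^{-1/2}}^1\omega(x)^2\,dx/x$. For every
$\omega$ with a divergent integral, we give an example attaining this rate.
Hence $\lambda_t\to\infty$ ensures consistency throughout this class exactly
when $\int_0^1\omega(x)^2\,dx/x<\infty$. The full logarithm returns, even for
Gaussian noise, in examples where the parameter lies on the boundary of the
projection set, or where an attacker who knows the parameter switches between
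two disclosed flip levels. In one boundary example, an arbitrarily small known
flip probability at a node with zero regressors destroys the consistency of
the network. The lower bounds concern this algorithm, not all estimators.
\end{abstract}

\section{Introduction}

Much of the theory of recursive identification under weak excitation rests on
one estimate. For linear regression with exact outputs, Lai and Wei
\cite{LW} bounded the squared error of least squares by
$O(\log r_t/\lambda_t)$, where $r_t$ is the total energy of the regressors and
$\lambda_t$ is the smallest eigenvalue of their Gram matrix. The same bound
holds for a diffusion scheme, with the Gram matrix of the whole network
\cite{XZG}. For binary sensors it was obtained with a projected quasi-Newton
recursion in \cite{ZZG}; see \cite{WZZ} for a distributed recursion and
\cite{GPXZZ} for tampered bits. Guo and Zhang \cite{GZ} treat cooperation,
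binary sensing and bit flips together, and deduce strong consistency from the
cooperative condition $\log r_t=o(\lambda_t)$.

Two considerations bear on whether this condition can be weakened. The first
is \emph{feedback}. The condition is regarded as weakest possible because of
an example in \cite{LW} whose regressors depend on past noise. With
deterministic regressors, least squares is strongly consistent as soon as
$\lambda_t\to\infty$ \cite{LRW}, also for broad classes of dependent errors
\cite{CLW}. Batch estimators for generalized linear models with fixed designs
are studied in \cite{CHY}. For recursive binary identification, squared errors
of order $\log\log t/t$ are known under persistent excitation; see
\cite{LSZZ} and its references. These results suggest that the logarithm in
\cite{GZ} should disappear in open loop.

The second is \emph{the gain}. The algorithm of \cite{GZ} uses one gain
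magnitude for the whole network, fixed by a lower bound on the noise densities
and by the most heavily tampered node. This gain generally differs from the
true slope of the observations, and the innovation and the projection are
nonlinear. The theory of least squares therefore does not apply directly.
Cooperation is known to be able to destabilize diffusion least squares with
scalar combination weights \cite{LL}, but the matrix weights of
\cite{XZG,GZ} do not increase the usual Lyapunov function. We know of no
earlier answer to the following question: \emph{how much excitation does the
algorithm need when the regressors are chosen in advance?}

Our answer has three parts.
\begin{enumerate}
\item Suppose that the regressors and noise laws are deterministic, the
network is aperiodic, the parameter is interior, $\lambda_t\to\infty$, and the
densities are bounded with modulus of continuity $\omega$. Then $\log r_t$ can
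be replaced by $\log\log\lambda_t+J_\omega(r_t)$, with $J_\omega$ defined in
\eqref{eq:J} (Theorem~\ref{thm:upper}). For H\"older densities $J_\omega$ is
bounded, so $\lambda_t\to\infty$ suffices for consistency.

\item For every $\omega$ with $J_\omega$ unbounded, an example attains this
rate almost surely along the whole sequence (Theorem~\ref{thm:rough}). Thus
$J_\omega(r_t)$ is the exact order of the worst-case excitation threshold in
this class.

\item For Lipschitz densities, the error can be as large as
$\log r_t/\lambda_t$ when the parameter is on the boundary of the projection
set (Theorem~\ref{thm:boundary}). This example satisfies all assumptions of
\cite{GZ}. The same happens at every interior parameter of our example if an
attacker who knows the parameter may switch between two flip levels, even when
the algorithm always uses the correct level (Theorem~\ref{thm:switch}).
\end{enumerate}

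The lower bounds share one mechanism. The estimate fluctuates in a well
excited direction, and an asymmetry in the recursion gives these fluctuations
a small nonzero mean. Over $\log r_t$ time scales, this mean accumulates in a
poorly excited direction. The loss is caused by the recursion: a batch
estimator is mean-square consistent in all our examples.

Section 2 recalls the model and the algorithm. Section 3 proves the upper and
lower bounds, Section 4 discusses a two-node example, and Section 5 concludes.

\subsection{Preliminaries}

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for Euclidean and
spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and
$\|x\|_Q^2=x^\top Qx$. The projection onto a convex set $\Omega$ in
$\|\cdot\|_Q$ is $\Pi_Q$. The notation $x\lesssim y$ means $x\le Ky$ for a
deterministic constant $K$, whose value may change from line to line.
Constants in $O(\cdot)$ and $\asymp$ are deterministic unless the statement is
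marked a.s.

{\bf Communication graph.} The weight matrix $A=[a_{ij}]$ is symmetric,
nonnegative and stochastic. Nodes $i$ and $j$ are neighbors when $a_{ij}>0$.

{\bf Moduli of continuity.} A \emph{modulus} is a concave nondecreasing
function $\omega:(0,\infty)\to(0,1]$, extended by $\omega(0)=0$. We allow
$\omega\equiv1$ on $(0,\infty)$. A modulus is subadditive, and
$\omega(\delta x)\ge\delta\omega(x)$ for $\delta\in[0,1]$. Define
\begin{equation}\label{eq:J}
J_\omega(r):=1+\sum_{1\le j\le r}\frac{\omega(j^{-1/2})^2}{j}
\ \asymp\ 1+\int_{r^{-1/2}}^1\frac{\omega(x)^2}{x}\,dx,\qquad r\ge1 .
\end{equation}
Then $J_\omega(r)\le2+\log r$, and $J_\omega$ is bounded exactly under the
\emph{square-Dini condition} $\int_0^1\omega(x)^2\,dx/x<\infty$. If
$\omega(x)\asymp(\log(1/x))^{-\gamma}$ near zero, then $J_\omega(r)$ has order
$(\log r)^{1-2\gamma}$ for $0\le\gamma<1/2$, order $\log\log r$ for
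$\gamma=1/2$, and order $1$ for $\gamma>1/2$.

\section{Model Formulation}

\subsection{Binary Observations Under Tampering}

We use the model of \cite{GZ}. Node $i\in[n]$ has the output and sensor bit
\[
y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad
s^0_{k+1,i}=I\{y_{k+1,i}\le C\},
\]
where $\theta\in\mathbb R^p$ is unknown. Let $\F_k$ contain everything up to
time $k$, including the received bits. The received bit $s_{k+1,i}$ satisfies
\[
\Pr\{s_{k+1,i}=0\mid s^0_{k+1,i}=1,\F_k\}=p_i,\qquad
\Pr\{s_{k+1,i}=1\mid s^0_{k+1,i}=0,\F_k\}=q_i .
\]
Here $p_i,q_i\in[0,1)$ are known and $\Delta_i:=1-p_i-q_i\ne0$. If $F_{k,i}$
is the conditional distribution function of $w_{k+1,i}$ given $\F_k$, then
\[
\E[s_{k+1,i}\mid\F_k]=q_i+\Delta_iF_{k,i}(c_{k,i}),\qquad
c_{k,i}:=C-\varphi_{k,i}^\top\theta .
\]

\subsection{Assumptions}

\noindent{\bf Assumption 1 (Parameter set).} The parameter lies in a known
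compact convex set $\Omega$. We put $L:=\max_{\vartheta\in\Omega}\|\vartheta\|$.

\noindent{\bf Assumption 2 (Regressors).} Each $\varphi_{k,i}$ is
$\F_k$-measurable and $\|\varphi_{k,i}\|\le M$.

\noindent{\bf Assumption 3 (Noises).} Each $F_{k,i}$ is known and has a
density with $f_{k,i}\ge f_{\min}>0$ on $\I:=[C-LM,C+LM]$.

\noindent{\bf Assumption 4 (Graph).} The graph is connected and $a_{ii}>0$ for
some $i$.

\noindent{\bf Assumption 5 (Open loop, modulus $\omega$).} All $\varphi_{k,i}$
and $F_{k,i}$ are deterministic. There are constants $f_{\max},K_f$ such that,
for all $k,i$ and $x,x'\in\I$,
\[
f_{k,i}(x)\le f_{\max},\qquad
|f_{k,i}(x)-f_{k,i}(x')|\le K_f\,\omega(|x-x'|).
\]

\begin{remark}
Assumptions 1--4 follow \cite{GZ}, with two changes. We do not need
independence across nodes, although it holds in our examples. We add a
positive diagonal entry, so that $(A^l)_{ij}\to1/n$ geometrically.
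\end{remark}

Excitation is measured by
\[
r_t:=2+\sum_{k<t}\sum_{i}\|\varphi_{k,i}\|^2,\qquad
\lambda_t:=\lambda_{\min}\Big(I_p+\sum_{k<t}\sum_i
\varphi_{k,i}\varphi_{k,i}^\top\Big).
\]
These differ by $O(1)$ from the quantities $r_t$ and $\lambda_{\min}^{n,t}$ of
\cite{GZ}.

\subsection{The Distributed Recursive Projection Algorithm}

Put $\beta=f_{\min}\min_j|\Delta_j|$ and
$\beta_i=\operatorname{sign}(\Delta_i)\beta$. We write Algorithm~1 of
\cite{GZ} in terms of $H_{k,i}=\beta^{-2}P_{k,i}^{-1}$, where $P_{k,i}$ is the
gain matrix used there.

\medskip\noindent{\bf Algorithm 1.} Start from deterministic
$\theta_{0,i}\in\Omega$ and $H_{0,i}\succ0$. For $k\ge0$ and $i\in[n]$, the
adaptation step is
\begin{align*}
\tilde s_{k+1,i}&=q_i+\Delta_iF_{k,i}(C-\varphi_{k,i}^\top\theta_{k,i})
-s_{k+1,i},\qquad
\bar H_{k+1,i}=H_{k,i}+\varphi_{k,i}\varphi_{k,i}^\top,\\
\psi_{k+1,i}&=\Pi_{\bar H_{k+1,i}}\big(\theta_{k,i}
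+\bar H_{k+1,i}^{-1}\varphi_{k,i}\,\tilde s_{k+1,i}/\beta_i\big),
\end{align*}
and the combination step is
\[
H_{k+1,i}=\sum_ja_{ij}\bar H_{k+1,j},\qquad
\theta_{k+1,i}=H_{k+1,i}^{-1}\sum_ja_{ij}\bar H_{k+1,j}\psi_{k+1,j}.
\]

Let $\err_{k,i}=\theta_{k,i}-\theta$ and
$x_{k,i}=\varphi_{k,i}^\top\err_{k,i}$. Then $|\tilde s_{k+1,i}|\le1$ and
\begin{equation}\label{eq:innov}
\frac{\tilde s_{k+1,i}}{\beta_i}=\xi_{k+1,i}-g_{k,i}(x_{k,i}),\qquad
g_{k,i}(x):=\frac{|\Delta_i|}{\beta}\int_0^xf_{k,i}(c_{k,i}-z)\,dz,
\end{equation}
where $\xi_{k+1,i}=(\E[s_{k+1,i}\mid\F_k]-s_{k+1,i})/\beta_i$ is a martingale
difference bounded by $1/\beta$. A matrix-weighted average of points of
$\Omega$ can leave $\Omega$, so we never assume that $\theta_{k,i}\in\Omega$
for $k\ge1$.

\section{Main Results}

\subsection{The Upper Bound}

\begin{theorem}[Open-loop error bound]\label{thm:upper}
Suppose that Assumptions 1--5 hold, that $\theta$ is an interior point of
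$\Omega$, and that $\lambda_t\to\infty$. Then Algorithm 1 satisfies
\[
\max_{i\in[n]}\|\err_{t,i}\|^2
=O\!\left(\frac{\log\log\lambda_t+J_\omega(r_t)}{\lambda_t}\right)
\quad\text{a.s.}
\]
\end{theorem}

\begin{remark}
The iterated logarithm is needed. Take $n=p=1$, $\varphi_{k,1}=1$, and a
density equal to $f_{\min}$ on $\I$. Once the projection is inactive,
$H_{t,1}\err_{t,1}$ differs from $\sum_{k\le t}\xi_{k,1}$ by a term that does
not depend on $t$, and the law of the iterated logarithm applies.
\end{remark}

The proof uses three lemmas, all under the hypotheses of the theorem. Let
\[
G_t:=\sum_iH_{t,i}=G_0+\sum_{k<t}\sum_i\varphi_{k,i}\varphi_{k,i}^\top,\qquad
\sigma_{k,i}^2:=\varphi_{k,i}^\top H_{k,i}^{-1}\varphi_{k,i}.
\]
Note that $\lambda_{\min}(G_t)=\lambda_t+O(1)$.

\begin{lemma}[Agreement]\label{lem:agree}
We have $\|nH_{t,i}-G_t\|=O(1)$ and
$\operatorname{dist}(\theta_{t,i},\Omega)=O(1/\lambda_t)$.
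\end{lemma}

\pf{Proof} Iterating the algorithm gives
\begin{equation}\label{eq:H}
H_{t,i}=\sum_j(A^t)_{ij}H_{0,j}
+\sum_{k<t}\sum_j(A^{t-k})_{ij}\varphi_{k,j}\varphi_{k,j}^\top .
\end{equation}
The first claim follows from $\sum_l|n(A^l)_{ij}-1|<\infty$. It implies
$\bar H_{t,j}-H_{t,i}=O(1)$, and therefore
\[
\theta_{t,i}-\sum_ja_{ij}\psi_{t,j}
=H_{t,i}^{-1}\sum_ja_{ij}(\bar H_{t,j}-H_{t,i})\psi_{t,j}=O(1/\lambda_t).
\]
The point $\sum_ja_{ij}\psi_{t,j}$ lies in $\Omega$.\epf

Since $\theta$ is interior, $\ell:=M(L-\|\theta\|)/2$ is positive. Put
$\bar\kappa=\max\{f_{\max},1/\ell\}/\beta\ge1$. By Lemma~\ref{lem:agree} we
can fix a deterministic $k_0$ such that
\begin{equation}\label{eq:k0}
H_{k,i}^{-1}\preceq2nG_{k+1}^{-1},\qquad
\sigma_{k,i}^2\le1/(16\bar\kappa^2)\qquad(k\ge k_0).
\end{equation}
The next lemma is a deterministic form of the Lyapunov argument of
\cite{XZG,GZ}.

\begin{lemma}[Dissipation]\label{lem:diss}
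Let $m\ge k_0$. Suppose that for $k\ge m$ the vectors $z_{k,i},z'_{k+1,i}$ and
the numbers $v_{k,i}\in\mathbb R$, $\kappa_{k,i}\in[3/4,\bar\kappa]$ satisfy
\begin{gather*}
\|z'_{k+1,i}\|_{\bar H_{k+1,i}}\le\big\|z_{k,i}
+\bar H_{k+1,i}^{-1}\varphi_{k,i}
(v_{k,i}-\kappa_{k,i}\varphi_{k,i}^\top z_{k,i})\big\|_{\bar H_{k+1,i}},\\
H_{k+1,i}z_{k+1,i}=\sum_ja_{ij}\bar H_{k+1,j}z'_{k+1,j}.
\end{gather*}
Then $V_k:=\sum_i\|z_{k,i}\|^2_{H_{k,i}}$ satisfies
\[
V_t+\frac18\sum_{k=m}^{t-1}\sum_i(\varphi_{k,i}^\top z_{k,i})^2
\le V_m+5\sum_{k=m}^{t-1}\sum_iv_{k,i}^2 .
\]
\end{lemma}

\pf{Proof} Expand
$\sum_ja_{ij}\|z'_{k+1,j}-z_{k+1,i}\|^2_{\bar H_{k+1,j}}\ge0$ and sum over
$i$. This gives $V_{k+1}\le\sum_j\|z'_{k+1,j}\|^2_{\bar H_{k+1,j}}$. Now drop
the indices and put $u=\varphi^\top z$. Since
$\varphi^\top\bar H^{-1}\varphi\le\sigma^2$, \eqref{eq:k0} and
$2uv\le u^2/4+4v^2$ give
\[
\|z'\|_{\bar H}^2\le\|z\|_H^2+u^2+2u(v-\kappa u)+\sigma^2(v-\kappa u)^2
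\le\|z\|_H^2-u^2/8+5v^2 .
\]
Summing over nodes and times proves the claim.\epf

\begin{lemma}[Weighted sums]\label{lem:pot}
We have
\[
\sum_{k=k_0}^{t-1}\sum_i\sigma_{k,i}^2\,\omega(\sigma_{k,i}^{1/2})^2
\lesssim J_\omega(r_t),\qquad
\sum_{k\ge k_0}\sum_i\sigma_{k,i}^3<\infty .
\]
\end{lemma}

\pf{Proof} Let $U$ be a finite set of pairs $(k,i)$ with $k\ge k_0$. Add the
matrices $\varphi_{k,i}\varphi_{k,i}^\top$, $(k,i)\in U$, to $G_0$ in time
order. Using \eqref{eq:k0} and the inequality
$x^\top(Q+xx^\top)^{-1}x\le\log\det(Q+xx^\top)-\log\det Q$, we obtain
\begin{equation}\label{eq:pot}
\sum_U\sigma_{k,i}^2\lesssim\log\Big(2+\sum_U\|\varphi_{k,i}\|^2\Big).
\end{equation}
We now use a counting argument familiar from linear bandits
\cite[Chapter~19]{LS}. If $\sigma_{k,i}^2>2^{-l}$ on $U$, with $l\ge1$, then
$2^{-l}|U|\lesssim\log(2+|U|)$, and so $\log(2+|U|)\lesssim l$. Hence, by
\eqref{eq:pot},
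\[
\mu_l:=\sum_{k=k_0}^{t-1}\sum_i\sigma_{k,i}^2\,I\{\sigma_{k,i}^2>2^{-l}\}
\lesssim\min\{l,\log r_t\},\qquad\mu_0=0 .
\]
For any nonnegative nonincreasing sequence $(\pi_l)$, summation by parts gives
\[
\sum_{l\ge0}\pi_l(\mu_{l+1}-\mu_l)\lesssim\sum_{0\le l\le\log_2r_t}\pi_l .
\]
The choice $\pi_l=2^{-l/2}$ proves the second claim. For the first, take
$\pi_l=\omega(2^{-l/4})^2$. Grouping the sum \eqref{eq:J} dyadically shows
that
$\sum_{0\le l\le\log_2r}\pi_l\le2\sum_{0\le l\le\log_2r}\omega(2^{-l/2})^2
\le4J_\omega(r)$.\epf

\pf{Proof of Theorem \ref{thm:upper}} We compare the algorithm with its
linearization at $\theta$. All sums over time start at $k_0$, and terms with
$\varphi_{k,i}=0$ are omitted where we divide by $\sigma_{k,i}$.

\smallskip\noindent\emph{(i) The linearized recursion.}
Put $\kappa_{k,i}=|\Delta_i|f_{k,i}(c_{k,i})/\beta\in[1,\bar\kappa]$. These
numbers are deterministic. Starting from $e_{k_0,i}=0$, define
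$u_{k,i}=\varphi_{k,i}^\top e_{k,i}$ and
\begin{gather*}
e'_{k+1,i}=e_{k,i}+\bar H_{k+1,i}^{-1}\varphi_{k,i}
(\xi_{k+1,i}-\kappa_{k,i}u_{k,i}),\\
H_{k+1,i}e_{k+1,i}=\sum_ja_{ij}\bar H_{k+1,j}e'_{k+1,j}.
\end{gather*}
With $\zeta_{k,i}:=\xi_{k+1,i}+(1-\kappa_{k,i})u_{k,i}$, iteration yields
\begin{equation}\label{eq:e}
H_{t,i}e_{t,i}=\sum_{k<t}\sum_j(A^{t-k})_{ij}\varphi_{k,j}\zeta_{k,j}.
\end{equation}
On each finite horizon, the maps $\xi\mapsto u$ and $\xi\mapsto\zeta$ are
linear with deterministic coefficients. Lemma~\ref{lem:diss}, which holds for
arbitrary inputs, bounds their Euclidean operator norms uniformly in the
horizon. For a deterministic finitely supported array $d$, Hoeffding's lemma
therefore gives
\begin{equation}\label{eq:subg}
\E\exp\langle d,\xi\rangle\le\exp(K\|d\|^2),\qquad
\E\exp\langle d,\zeta\rangle\le\exp(K\|d\|^2).
\end{equation}
By \eqref{eq:H}, \eqref{eq:e} and $0\le(A^l)_{ij}\le1$, we can write
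$u_{t,i}=\langle d,\zeta\rangle$ with $\|d\|\le\sigma_{t,i}$. Thus the
coefficient vector of $u_{t,i}$ as a function of $\xi$ has norm
$O(\sigma_{t,i})$, and $\E u_{t,i}^4\lesssim\sigma_{t,i}^4$.

\smallskip\noindent\emph{(ii) The size of the linearized error.}
Let $\bar e_t=G_t^{-1}\sum_{k<t}\sum_j\varphi_{k,j}\zeta_{k,j}$. This is a
least-squares error with dependent noise, as in \cite{CLW}. For
$k_0\le m<t$, the coefficients of $\bar e_m-\bar e_t$ as a function of $\zeta$
have Gram matrix at most
\[
(G_m^{-1}-G_t^{-1})G_m(G_m^{-1}-G_t^{-1})+G_t^{-1}(G_t-G_m)G_t^{-1}
=G_m^{-1}-G_t^{-1}.
\]
Those of $\bar e_t$ have Gram matrix at most $G_t^{-1}$. Put
$\tau_t=\operatorname{tr}G_t^{-1}\asymp1/\lambda_t$, $\tau_\infty=0$ and
$\bar e_\infty=0$. By \eqref{eq:subg}, each coordinate of $\bar e$ has
sub-Gaussian increments for the distance $|\tau_m-\tau_t|^{1/2}$.

Dudley's tail bound \cite[Theorem~8.1.6]{V} states that, with probability at
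least $1-2e^{-x^2}$, the oscillation of such a process is at most a constant
times $\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta+x\cdot\text{diam}$.
Here $\mathcal N(\delta)$ and diam are the covering number and the diameter of
the index set. The set $\{t:\tau_t\le2^{-l}\}$ has diameter at most $2^{-l/2}$
and $\mathcal N(\delta)\le1+2^{-l}/\delta^2$, so the bound is
$O(2^{-l/2}(1+x))$. Taking $x^2=2\log l$ and applying the Borel--Cantelli
lemma gives $\|\bar e_t\|^2=O(\log\log\lambda_t/\lambda_t)$ a.s.

By \eqref{eq:e},
$nH_{t,i}e_{t,i}=G_t\bar e_t+\sum_{k<t}\sum_j(n(A^{t-k})_{ij}-1)
\varphi_{k,j}\zeta_{k,j}$. Hence
\[
\|e_{t,i}\|\lesssim\|\bar e_t\|
+\lambda_t^{-1}\Big(1+\max_{k<t,\,j}\|e_{k,j}\|\Big).
\]
As $\lambda_t\to\infty$, this shows first that $e$ is bounded a.s., and then
that
\begin{equation}\label{eq:erate}
\|e_{t,i}\|^2=O(\log\log\lambda_t/\lambda_t),\qquad e'_{t,i}\to0
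\quad\text{a.s.}
\end{equation}

\smallskip\noindent\emph{(iii) The nonlinear remainder.}
Let $v_{k,i}=\kappa_{k,i}u_{k,i}-g_{k,i}(u_{k,i})$. Since $u_{k,i}\to0$ a.s.,
Assumption~5 gives $|v_{k,i}|\lesssim|u_{k,i}|\,\omega(|u_{k,i}|)$ for large
$k$. Distinguishing whether $|u_{k,i}|\le\sigma_{k,i}^{1/2}$, we get
\[
v_{k,i}^2\lesssim\omega(\sigma_{k,i}^{1/2})^2u_{k,i}^2+u_{k,i}^4/\sigma_{k,i}.
\]
The last terms have summable expectations by (i) and Lemma~\ref{lem:pot}. The
sum of the first terms over $k<t$ and $i$ has the form $R_t=\|D_t\xi\|^2$,
where $D_t$ is a deterministic matrix with $\|D_t\|\lesssim1$ and
$\|D_t\|_F^2\lesssim J_\omega(r_t)$.

Following \cite{HKZ}, let $\chi$ be an independent standard Gaussian vector.
For a small fixed $\delta>0$, \eqref{eq:subg} gives
\[
\E e^{\delta R_t}=\E e^{\sqrt{2\delta}\,\chi^\top D_t\xi}
\le\E e^{2K\delta\|D_t^\top\chi\|^2}\le e^{4K\delta\|D_t\|_F^2}.
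\]
If $J_\omega(r_t)$ is bounded, then $R_\infty<\infty$ a.s. Otherwise, let
$t_l$ be the last $t$ with $J_\omega(r_t)\le2^l$. Then
$\Pr\{R_{t_l}>K'2^l\}\le e^{-2^l}$ for a constant $K'$. Since $R_t$ is
nondecreasing, in both cases
\begin{equation}\label{eq:v}
\sum_{k<t}\sum_iv_{k,i}^2=O(J_\omega(r_t))\quad\text{a.s.}
\end{equation}

\smallskip\noindent\emph{(iv) The comparison.}
Put $z_{k,i}=\err_{k,i}-e_{k,i}$ and
$z'_{k,i}=\psi_{k,i}-\theta-e'_{k,i}$. The two innovations differ by
\[
\kappa_{k,i}u_{k,i}-g_{k,i}(x_{k,i})
=v_{k,i}-\kappa'_{k,i}\varphi_{k,i}^\top z_{k,i},
\]
where $\kappa'_{k,i}$ is the secant slope of $g_{k,i}$ between $u_{k,i}$ and
$x_{k,i}$, or $1$ if these coincide.

We claim that $\kappa'_{k,i}\in[3/4,\bar\kappa]$ for large $k$. The point
$c_{k,i}-u_{k,i}$ is eventually at distance at least $\ell$ from the
complement of $\I$. The point $c_{k,i}-x_{k,i}$ is within $o(1)$ of $\I$, by
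Lemma~\ref{lem:agree}. If it lies in $\I$, then
$1\le\kappa'_{k,i}\le f_{\max}/\beta$. Otherwise the segment between the two
points has length at least $\ell$, and all but $o(1)$ of it lies in $\I$. Then
$1-o(1)\le\kappa'_{k,i}\le1/(\beta\ell)$, which proves the claim.

By \eqref{eq:erate}, $\theta+e'_{k+1,i}\in\Omega$ for large $k$. Projection
does not increase the distance to a point of $\Omega$, so
Lemma~\ref{lem:diss} applies on almost every sample path from some time on.
With \eqref{eq:v} it gives $\lambda_t\|z_{t,i}\|^2=O(J_\omega(r_t))$ a.s.
Adding \eqref{eq:erate} proves the theorem.\epf

\subsection{The Lower Bounds}

All lower bounds use one family of networks. Fix a modulus $\omega$ with
$J_\omega$ unbounded and a number $\alpha\in[0,1)$. Set $\eta_0=0$, $J_0=1$
and, for $k\ge1$,
\[
\omega_k=\omega(k^{-1/2}),\qquad J_k=J_\omega(k),\qquad
\rho_k=\omega_kJ_k^\alpha,\qquad\eta_k=\rho_k/\sqrt k .
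\]
The \emph{$(\omega,\alpha)$-network} has any number $n\ge1$ of nodes, weights
$a_{ij}=1/n$, dimension $p=2$, threshold $C=0$, and regressors
\[
\varphi_{k,1}=\varphi_k:=(1,\eta_k)^\top,\qquad\varphi_{k,i}=0\quad(i\ge2).
\]
The noises are i.i.d.\ with density $f$, and the flips use independent
randomization. The nodes share arbitrary initial values, so they share the
estimate $\theta_k$ at all times. The set $\Omega$ is $[-1,1]^2$ or
$[0,1]\times[-1,1]$. Since $\eta_k\le(2+\log k)/\sqrt k\le2$, we take
$M=\sqrt5$ and $L=\sqrt2$. Thus $\I=[-\sqrt{10},\sqrt{10}]$, and $f_{\min}$
may be any positive lower bound for $f$ on $\I$. Lemma~\ref{lem:design} below
shows that
\begin{equation}\label{eq:orders}
r_t\asymp t,\qquad\lambda_t\asymp J_t^{1+2\alpha}\to\infty,\qquad
J_\omega(r_t)/\lambda_t\asymp J_t^{-2\alpha}.
\end{equation}
For $\alpha=0$, each lower bound below therefore says that the estimates
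eventually stay a fixed distance away from $\theta$.

\begin{theorem}[Rough densities]\label{thm:rough}
For every modulus $\omega$ with $J_\omega$ unbounded there is a positive
density $f$, satisfying Assumption 5 with this modulus, with the following
property. On the $(\omega,\alpha)$-network with $\Omega=[-1,1]^2$, $\theta=0$
and any admissible constant flip probabilities,
\[
\|\err_t\|^2\asymp J_\omega(r_t)/\lambda_t\quad\text{a.s. as }t\to\infty .
\]
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:rough} together give the threshold.

\begin{corollary}[Excitation threshold]
Fix a modulus $\omega$, and consider all systems satisfying Assumptions 1--5
with $\theta$ interior and $\lambda_t\to\infty$. Algorithm 1 is strongly
consistent for all of them if and only if $\int_0^1\omega(x)^2\,dx/x<\infty$.
If the integral diverges, then $J_\omega(r_t)=o(\lambda_t)$ is sufficient for
consistency, while $J_\omega(r_t)=O(\lambda_t)$ is not.
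\end{corollary}

The next two results concern smooth densities. Their regressors are those for
$\omega\equiv1$, so that $\eta_k\sim(\log k)^\alpha/\sqrt k$.

\begin{theorem}[Boundary parameter]\label{thm:boundary}
Consider the $(1,\alpha)$-network with $\Omega=[0,1]\times[-1,1]$, $\theta=0$,
constant flip probabilities, and $f$ positive and Lipschitz on $\I$. Put
\[
\kappa=\frac{f(0)}{f_{\min}}\cdot\frac{|\Delta_1|}{\min_j|\Delta_j|}\ \ge1 .
\]
If $\kappa>1$, then
\begin{equation}\label{eq:loglower}
\liminf_{t\to\infty}\frac{\lambda_t\|\err_t\|^2}{\log r_t}>0\quad\text{a.s.}
\end{equation}
If $\kappa=1$, then $\lambda_t\|\err_t\|^2/\log r_t\to0$ a.s.
\end{theorem}

\begin{theorem}[Switching flips]\label{thm:switch}
Consider the $(1,\alpha)$-network with $\Omega=[-1,1]^2$, any interior
$\theta$, and $f$ positive and Lipschitz on $\I$. Fix $p_*\in(0,1/2)$. Let
both flip probabilities for $s_{k+1,1}$ equal $p_*$ when
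$\varphi_k^\top\err_k<0$, and zero otherwise. Let the other nodes be
untampered. Run Algorithm 1 with the correct current flip probabilities in
$\tilde s_{k+1,1}$ and with $\beta=(1-2p_*)f_{\min}$. Then
\eqref{eq:loglower} holds.
\end{theorem}

We prove the three theorems together, after four lemmas. Write
\[
Q_k:=nH_{k,1}=Q_0+\sum_{j<k}\varphi_j\varphi_j^\top
=\begin{bmatrix}T_k&N_k\\N_k&\Lambda_k\end{bmatrix},\qquad
S_k:=J_k^{1+\alpha},\qquad\gamma_k:=\rho_k\omega_k .
\]

\begin{lemma}[The design]\label{lem:design}
The following estimates hold.
\begin{enumerate}
\item[(a)] $T_t=t+O(1)$, $N_t=O(J_t^\alpha\sqrt t)$, and
\[
\Lambda_t=\frac{J_t^{1+2\alpha}}{1+2\alpha}+O(1),\qquad
\sum_{1\le k<t}\frac{\gamma_k}k=\frac{S_t}{1+\alpha}+O(1).
\]
\item[(b)] $\lambda_t\sim\Lambda_t$, $(Q_t^{-1})_{11}=O(1/t)$ and
$\varphi_t^\top Q_t^{-1}\varphi_t=O(1/t)$.
\item[(c)] The total variations of $(\rho_k)$ and $(\gamma_k)$ on $[1,t]$ are
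$O(J_t^\alpha)$. The series $\sum_k|\rho_{k+1}-\rho_k|/J_k$ and
$\sum_k\rho_k^2/(kS_k^2)$ converge.
\item[(d)] $(\rho_t+|N_t|/\sqrt t)\sqrt{\log t}=O(J_t^{\alpha+1/2})$.
\item[(e)] $|N_k|\le\sqrt k\,(2\rho_k+d_k)$, where $d_k\ge0$ and
$\sum_{k\le t}d_k/k=O(J_t^\alpha)$.
\end{enumerate}
\end{lemma}

\pf{Proof} Since $J_k-J_{k-1}=\omega_k^2/k\le1/k$, Taylor's formula gives
$\sum_{k\le t}J_k^b\omega_k^2/k=J_t^{1+b}/(1+b)+O(1)$ for each $b\ge0$. With
$\rho_k\le J_k^\alpha$ this proves (a). Consequently
$\det Q_t\sim t\Lambda_t$ and $\operatorname{tr}Q_t\sim t$. Since
$\eta_t|N_t|+\eta_t^2T_t=O(J_t^{2\alpha})$, the formula for a $2\times2$
inverse gives (b).

For (c), use
\[
|\rho_{k+1}-\rho_k|\le J_k^\alpha(\omega_k-\omega_{k+1})
+(J_{k+1}^\alpha-J_k^\alpha),
\]
the analogous bound for $\gamma_k$, the restriction $\alpha<1$, and the
identity $\rho_k^2/(kS_k^2)=(J_k-J_{k-1})/J_k^2$.

Monotonicity of $\omega_k$ gives $\omega_k^2\log k\le J_k$. This proves (d)
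for $\rho_t$. For $N_t$, split the sum $\sum_{k<t}\eta_k$ at $k=\sqrt t$.

Finally, $\sum_{j\le l}j^{-1/2}\le2\sqrt l$ gives the inequality in (e) with
\[
d_k=k^{-1/2}\Big(|N_0|+2\sum_{1\le l<k}|\rho_{l+1}-\rho_l|\sqrt l\Big).
\]
Interchanging the sums and using (c) bounds $\sum_{k\le t}d_k/k$.\epf

\begin{lemma}[Small steps]\label{lem:steps}
The distance from $\theta_k$ to $\Omega$, and the lengths of
$\psi_{k+1,i}-\theta_k$ and $\theta_{k+1}-\theta_k$, are $O(k^{-1/2})$ in the
norm $\|\cdot\|_{Q_k}$. A vector of this size has first coordinate $O(1/k)$
and second coordinate $O(k^{-1/2})$.
\end{lemma}

\pf{Proof} By Lemma~\ref{lem:design}(b), the norms defined by $Q_k$,
$Q_{k+1}$ and $\bar H_{k+1,i}$ are equivalent, uniformly in $k$. Let
$\bar\psi_k=n^{-1}\sum_i\psi_{k,i}\in\Omega$. The combination step reads
\[
\theta_{k+1}-\bar\psi_{k+1}
=Q_{k+1}^{-1}\varphi_k\varphi_k^\top(\psi_{k+1,1}-\bar\psi_{k+1}),
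\]
and this vector has $Q_{k+1}$-norm $O(k^{-1/2})$. The point that is projected
to obtain $\psi_{k+1,i}$ is within $O(k^{-1/2})$ of $\theta_k$, hence of
$\bar\psi_k$. By nonexpansiveness, so is $\psi_{k+1,i}$. The three bounds
follow. The last sentence uses $(Q_k^{-1})_{11}=O(1/k)$ and
$Q_k\succeq Q_0$.\epf

\noindent{\bf The innovations.} Write $x_k=\varphi_k^\top\err_k$,
$g_k=g_{k,1}(x_k)$ and $\xi_{k+1}=\xi_{k+1,1}$. In Theorem~\ref{thm:switch},
\eqref{eq:innov} is read with the current value of $\Delta_1$. For
Theorem~\ref{thm:rough}, let $f_0$ be the standard normal density and take
\[
f(z)=f_0(z)-\tfrac12f_0(4)\operatorname{sign}(z)\,\omega(|z|)
\min\{1,(4-|z|)_+\}.
\]
The perturbation is odd and $f\ge f_0/2$, so $f$ is a positive density. It
satisfies Assumption~5 because $\omega$ is subadditive and
$\omega(x)\ge\omega(1)\min\{x,1\}$.

By Lemma~\ref{lem:steps}, $\varphi_k^\top\theta$ and $\varphi_k^\top\theta_k$
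lie in $[-2,2]$ from some deterministic time on. From then on, in all three
settings,
\begin{equation}\label{eq:P}
x_kg_k\ge x_k^2,\qquad|g_k|\lesssim|x_k|,\qquad
\E[\xi_{k+1}^2\mid\F_k]\gtrsim1 .
\end{equation}
The last bound holds because the noise distribution function stays away from
$0$ and $1$ on $[-2,2]$, and the flip probabilities stay away from $1$. We
distinguish two cases.

\smallskip\noindent\emph{Interior case (Theorems \ref{thm:rough} and
\ref{thm:switch}).} There are constants $\kappa\ge1$ and $c_0>0$ with
\begin{equation}\label{eq:rect}
g_k\ge\kappa x_k+c_0|x_k|\,\omega(|x_k|)-O(x_k^2+\eta_k^2).
\end{equation}
For Theorem~\ref{thm:rough}, this follows from \eqref{eq:innov} and
$\int_0^x\omega\ge x\omega(x)/2$, with $\kappa=|\Delta_1|f(0)/\beta$. For
Theorem~\ref{thm:switch}, write $\theta=(\theta^{(1)},\theta^{(2)})^\top$.
The current value of $\Delta_1$ satisfies $\Delta_1x_k=(1-p_*)x_k+p_*|x_k|$,
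so the Lipschitz property of $f$ gives
\[
g_k=\beta^{-1}f(-\theta^{(1)})\big[(1-p_*)x_k+p_*|x_k|\big]+O(x_k^2+\eta_k^2).
\]

\noindent\emph{Boundary case (Theorem \ref{thm:boundary}).} Here
$g_k=\kappa x_k+O(x_k^2)$, with $\kappa$ as in the theorem.

\medskip\noindent{\bf Error recursion.} Put
\[
\err_k=\begin{bmatrix}a_k\\b_k\end{bmatrix},\quad
Q_k\err_k=\begin{bmatrix}Z_k\\Y_k\end{bmatrix},\quad
W_k=\frac{Z_k}{\sqrt k},\quad X_k=\sqrt k\,x_k,\quad B_k=J_k^\alpha b_k .
\]
By \eqref{eq:orders}, the lower bounds will follow from $\liminf|B_t|>0$. The
optimality condition for the projections gives
\begin{equation}\label{eq:rec}
Q_{k+1}\err_{k+1}=Q_k\err_k+\varphi_k\zeta_k-\sum_i\nu_{k,i},\qquad
\zeta_k:=x_k-g_k+\xi_{k+1},
\end{equation}
where $\nu_{k,i}$ lies in the outward normal cone of $\Omega$ at
$\psi_{k+1,i}$. A coordinate of $\nu_{k,i}$ can be positive only if
$\psi_{k+1,i}$ is on the upper face of the rectangle in that coordinate, and
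negative only if it is on the lower face.

By Lemma~\ref{lem:steps}, $\err_k$ is bounded, $Z_{k+1}-Z_k=O(1)$, and
$B_{k+1}-B_k\to0$. The definitions also give
\begin{equation}\label{eq:XW}
X_k=\sqrt k\,a_k+\rho_kb_k,\qquad
W_k=\sqrt k\,a_k+N_kb_k/\sqrt k+O(k^{-1/2}).
\end{equation}

\begin{lemma}[Negligible terms]\label{lem:negl}
Almost surely, $J_t^\alpha a_t\to0$, $\sum_k\eta_k(x_k^2+\eta_k^2)<\infty$,
and each of
\[
Y_t-\frac{S_tB_t}{1+2\alpha},\qquad\rho_tW_t,\qquad
\sum_{k\le t}|\rho_{k+1}-\rho_k|\,|W_k|,\qquad\sum_{k\le t}\eta_k\xi_{k+1}
\]
is $o(S_t)$.
\end{lemma}

\pf{Proof} For a large constant $K$, the inequality $Z_k>KJ_k^\alpha\sqrt k$
implies $a_k>|\eta_kb_k|+k^{-1/2}$. For large $k$ it then implies $x_k>0$, and
so $x_k-g_k\le0$ by \eqref{eq:P}. By Lemma~\ref{lem:steps}, it also implies
that no $\psi_{k+1,i}$ is on the lower face in the first coordinate. Hence
$Z_{k+1}\le Z_k+\xi_{k+1}$ at such times. The symmetric statement holds for
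$-Z_k$. Starting from the last time at which the relevant inequality fails,
and using $Z_{k+1}-Z_k=O(1)$, we get
\[
|W_t|\lesssim J_t^\alpha+t^{-1/2}\max_{m\le t}\Big|\sum_{k=1}^m\xi_k\Big| .
\]
The inequalities of Doob and Azuma now give
\[
\E W_t^2\lesssim J_t^{2\alpha},\qquad
W_t=O\big(J_t^\alpha+\sqrt{\log t}\big)\quad\text{a.s.}
\]
By \eqref{eq:XW}, the same bounds hold for $X_t$ and $\sqrt t\,a_t$. The first
two claims follow.

By Lemma~\ref{lem:design}(a),(d), both $\rho_tW_t$ and $N_ta_t$ are
$O(J_t^{2\alpha}+J_t^{\alpha+1/2})=o(S_t)$ a.s. Since
$Y_t=N_ta_t+\Lambda_tb_t$, this settles the first two displayed terms. By
Lemma~\ref{lem:design}(c), the series
$\sum_k|\rho_{k+1}-\rho_k||W_k|/S_k$ and $\sum_k\eta_k\xi_{k+1}/S_k$ converge
a.s. Kronecker's lemma settles the other two.\epf

Fix $0<\varepsilon\le(1-|\theta^{(2)}|)/2$. By Lemmas \ref{lem:steps} and
\ref{lem:negl}, there is an a.s.\ finite time $k_1$ with the following
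property. If $k\ge k_1$ and $|B_k|\le\varepsilon$, then in the interior case
no $\psi_{k+1,i}$ lies on a face of $\Omega$. In the boundary case, these
points can lie only on the face containing $\theta$. For such $k$,
\eqref{eq:rec} gives
\begin{equation}\label{eq:local}
Y_{k+1}=Y_k+\eta_k\zeta_k,\qquad Z_{k+1}\ge Z_k+\zeta_k,
\end{equation}
with equality in the interior case. We also take $k_1$ large enough for
\eqref{eq:P} and the expansions of $g_k$ to hold.

Call $[m,t)$ an \emph{$\varepsilon$-interval} if $k_1\le m<t$ and
$|B_k|\le\varepsilon$ for $m\le k<t$. From now on, unlabeled sums run over
$m\le k<t$, and constants do not depend on $\varepsilon$. Terms $o(\cdot)$
hold a.s.\ as $t\to\infty$, uniformly in $m$. Since $S_t$ increases to
infinity, the terms in Lemma~\ref{lem:negl} are $o(S_t)$ in this sense also
when evaluated at $m$.

\begin{lemma}[Persistent fluctuations]\label{lem:fluct}
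There are constants $c_1\in(0,1]$ and $K$ such that, on
$\varepsilon$-intervals,
\[
\sum\frac{\gamma_k|X_k|}{k}\ge(c_1-K\varepsilon)(S_t-S_m)-o(S_t).
\]
\end{lemma}

\pf{Proof} Let $h(z)=\tanh(z-1)$. This function is increasing, it and its
first three derivatives are bounded, and $h''(0)>0$. By \eqref{eq:local} and
\eqref{eq:P}, $h(W_{k+1})\ge h(W_k+\delta_k)$, where
\[
\delta_k:=\frac{Z_k+\zeta_k}{\sqrt{k+1}}-W_k
=\frac{\xi_{k+1}}{\sqrt{k+1}}+O\Big(\frac{|W_k|+|X_k|}{k}\Big).
\]
Since $|W_k|+|X_k|=O(\sqrt k)$, we have $\delta_k=O(k^{-1/2})$. Moreover
$h''(W_k)=h''(0)+O(|W_k|)$, and \eqref{eq:XW} gives
$|W_k|\le|X_k|+O(\varepsilon+k^{-1/2})$. Taylor's formula and the variance
bound in \eqref{eq:P} therefore yield, for some $c>0$,
\begin{equation}\label{eq:taylor}
h(W_{k+1})-h(W_k)\ge U_{k+1}+\frac ck
-K\Big(\frac{|X_k|+\varepsilon}{k}+k^{-3/2}\Big),
\end{equation}
where
\[
U_{k+1}:=\frac{h'(W_k)\xi_{k+1}}{\sqrt{k+1}}
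+\frac{h''(0)\big(\xi_{k+1}^2-\E[\xi_{k+1}^2\mid\F_k]\big)}{2(k+1)} .
\]
The variables $U_{k+1}$ are defined for all $k\ge1$ and are martingale
differences of size $O(k^{-1/2})$.

Multiply \eqref{eq:taylor} by $\gamma_k$ and sum. By summation by parts and
Lemma~\ref{lem:design}(c), the left side is $O(J_t^\alpha)=o(S_t)$. Since
$\gamma_k\le\rho_k$, Lemma~\ref{lem:design}(c) and Kronecker's lemma give
$\sum\gamma_kU_{k+1}=o(S_t)$. Finally,
$\sum\gamma_k/k=(S_t-S_m)/(1+\alpha)+O(1)$ and
$\sum\gamma_kk^{-3/2}=O(1)$. Rearranging proves the claim.\epf

\pf{Proof of Theorems \ref{thm:rough}, \ref{thm:boundary} and
\ref{thm:switch}} The boundary case with $\kappa=1$ is treated in (iv). In all
other cases, we first find $c_2>0$ such that, for every sufficiently small
$\varepsilon$,
\begin{equation}\label{eq:drift}
D:=Y_t-Y_m\le-c_2(S_t-S_m)+o(S_t)\quad\text{on $\varepsilon$-intervals.}
\end{equation}
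By \eqref{eq:local} and Lemma~\ref{lem:negl},
\begin{equation}\label{eq:D}
D=\sum\eta_k\zeta_k=\sum\eta_k(x_k-g_k)+o(S_t).
\end{equation}

\smallskip\noindent\emph{(i) The boundary case with $\kappa>1$.}
Here $\gamma_k=\rho_k$, and \eqref{eq:D} becomes
\[
D=-(\kappa-1)\sum\gamma_kX_k/k+o(S_t).
\]
Lemma~\ref{lem:steps} gives $a_k\ge-O(1/k)$. Hence
$X_k=\sqrt k\,a_k+B_k\ge-\varepsilon-O(k^{-1/2})$, and so
$X_k\ge|X_k|-2\varepsilon-O(k^{-1/2})$. Lemma~\ref{lem:fluct} now gives
\eqref{eq:drift}.

\smallskip\noindent\emph{(ii) The interior case.}
Here $\zeta_k=Z_{k+1}-Z_k$, so summation by parts gives a second expression
for $D$:
\[
D=\rho_tW_t-\rho_mW_m+\sum(\eta_k-\eta_{k+1})Z_{k+1}.
\]
Since $Z_{k+1}=Z_k+O(1)$ and $Z_k=O(k)$,
\[
(\eta_k-\eta_{k+1})Z_{k+1}=\frac{\rho_kW_k}{2k}
+O\big(\rho_kk^{-3/2}+|\rho_{k+1}-\rho_k|(1+|W_k|)\big).
\]
Thus $2D=\sum\rho_kW_k/k+o(S_t)$ by Lemmas \ref{lem:design}(c) and
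\ref{lem:negl}. By \eqref{eq:XW} and Lemma~\ref{lem:design}(e),
\[
\rho_k|X_k-W_k|\le\varepsilon(3\gamma_k+d_k)+O(\rho_kk^{-1/2}).
\]
As $\eta_kx_k=\rho_kX_k/k$, it follows that
\[
\Big|\sum\eta_kx_k-2D\Big|\le3\varepsilon(S_t-S_m)+o(S_t).
\]
Inserting this and \eqref{eq:rect} into \eqref{eq:D} gives
\begin{equation}\label{eq:two}
(2\kappa-1)D\le3(\kappa-1)\varepsilon(S_t-S_m)
-c_0\sum\eta_k|x_k|\,\omega(|x_k|)+o(S_t).
\end{equation}
For $\delta\in(0,1]$ we have
$|x|\,\omega(|x|)\ge\delta\omega_k(|x|-\delta k^{-1/2})$. Indeed, the right
side is negative unless $|x|\ge\delta k^{-1/2}$, and in that case
$\omega(|x|)\ge\delta\omega_k$. By Lemma~\ref{lem:fluct},
\[
\sum\eta_k|x_k|\,\omega(|x_k|)\ge\delta\sum\frac{\gamma_k(|X_k|-\delta)}k
\ge\delta(c_1-K\varepsilon-\delta)(S_t-S_m)-o(S_t).
\]
With $\delta=c_1/2$, \eqref{eq:two} gives \eqref{eq:drift} for all small
$\varepsilon$.

\smallskip\noindent\emph{(iii) The estimate stays away from $\theta$.}
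Fix a small $\varepsilon\le c_2$. By Lemma~\ref{lem:negl},
$S_tB_t-S_mB_m=(1+2\alpha)D+o(S_t)$. So \eqref{eq:drift} implies that, on
$\varepsilon$-intervals,
\begin{equation}\label{eq:repel}
B_t+\varepsilon\le\frac{S_m}{S_t}(B_m+\varepsilon)+o(1).
\end{equation}
If $B_t>\varepsilon/2$ for all large $t$, there is nothing more to prove.
Otherwise choose $m\ge k_1$ with $B_m\le\varepsilon/2$, so large that all
later $o(1)$ terms in \eqref{eq:repel} and all later increments of $B$ are at
most $\varepsilon/4$ in absolute value.

Suppose inductively that $B_k\le\varepsilon$ on $[m,t)$. If also
$B_k\ge-\varepsilon$ there, apply \eqref{eq:repel} to $[m,t)$. If not, let
$j-1$ be the last index in $[m,t)$ with $B_{j-1}<-\varepsilon$. Then
$B_j+\varepsilon\le|B_j-B_{j-1}|$, and we apply \eqref{eq:repel} to $[j,t)$ if
$j<t$. In every case,
\[
B_t+\varepsilon\le\max\Big\{\frac{3\varepsilon S_m}{2S_t},\
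\max_{m<j\le t}\frac{S_j|B_j-B_{j-1}|}{S_t}\Big\}+o(1).
\]
The right side is less than $2\varepsilon$, which continues the induction. It
also tends to zero, so $\limsup B_t\le-\varepsilon$.

We conclude that $\liminf J_t^\alpha\|\err_t\|\ge\varepsilon/2$ a.s. By
\eqref{eq:orders}, this proves the lower bounds in all three theorems. The
upper bound in Theorem~\ref{thm:rough} follows from Theorem~\ref{thm:upper},
because $\log\log\lambda_t=o(J_t)$.

\smallskip\noindent\emph{(iv) The boundary case with $\kappa=1$.}
Now $\zeta_k=\xi_{k+1}+O(x_k^2)$, so $\sum\eta_k\zeta_k=o(S_t)$ on every
interval $[m,t)$. If $k$ is large and $b_k>0$, no $\psi_{k+1,i}$ is on the
lower face in the second coordinate. Hence $Y_{k+1}\le Y_k+\eta_k\zeta_k$.

When $B_t>0$, let $m$ be the start of the current run of positive values,
counting only times after a fixed large time. Then
$S_tB_t\le S_mB_m+o(S_t)$. Either $m$ is that fixed time or
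$B_m\le|B_m-B_{m-1}|$. Therefore $\limsup B_t\le0$, and by symmetry
$B_t\to0$. Together with $J_t^\alpha a_t\to0$ and \eqref{eq:orders}, this
proves the last claim of Theorem~\ref{thm:boundary}.\epf

\section{A Two-Node Example}

Take $n=2$, $a_{ij}=1/2$, $C=0$, $\theta=0$ and $\Omega=[0,1]\times[-1,1]$.
Thus the first coefficient is known to be nonnegative and happens to vanish.
For $k\ge1$ let
\[
\varphi_{k,1}=(1,k^{-1/2})^\top,\qquad\varphi_{k,2}=0,
\]
so that $\lambda_t\sim\log t$. Let the noise be uniform on $[-4,4]$, use
$f_{\min}=1/8$, and leave node~1 untampered. In Theorem~\ref{thm:boundary} we
then have $\kappa=1/|1-p_2-q_2|$.

If $p_2=q_2=0$, both nodes converge to $\theta$ a.s. For every other
admissible pair $(p_2,q_2)$, however small, $\liminf\|\err_t\|>0$ a.s. The
bits of node~2 never enter an update. Its flip probabilities act only through
the common gain $\beta$, and that is enough to bias the network. Replacing
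$\Omega$ by the less informative set $[-1,1]^2$ restores consistency, by
Theorem~\ref{thm:upper}.

With Gaussian noise we have $f(0)>f_{\min}$, so the failure occurs for all
admissible flip probabilities. It also occurs for a single untampered node,
where Algorithm~1 is the recursion of \cite{ZZG} with a constant gain.

For comparison, consider a batch estimator of the monotone type studied in
\cite{JNXX}. In any example of Section 3.2, let $\widehat\theta_t$ minimize
over $\Omega$ the convex function with gradient
\[
\Gamma_t(\vartheta)=\sum_{k<t}\varphi_k
\Big[\frac{s_{k+1,1}-q_1}{\Delta_1}-F(-\varphi_k^\top\vartheta)\Big].
\]
Here $F$ is the noise distribution function, and $q_1,\Delta_1$ take their
current values. Put $G=\sum_{k<t}\varphi_k\varphi_k^\top$, with $t\ge2$. The
optimality condition and Assumption~3 give
\[
f_{\min}\|\widehat\theta_t-\theta\|_G\le\|\Gamma_t(\theta)\|_{G^{-1}} .
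\]
The vector $\Gamma_t(\theta)$ is a sum of bounded martingale differences with
deterministic weights $\varphi_k$, so the right side has bounded second
moment. Hence $\E\|\widehat\theta_t-\theta\|^2=O(1/\lambda_t)\to0$, and the
data identify $\theta$ in every example.

\section{Conclusion}

The bound $O(\log r_t/\lambda_t)$ of \cite{GZ} cannot be improved for their
algorithm under their assumptions, even with deterministic regressors and
i.i.d.\ Gaussian noise. Under Assumptions 1--5, with an interior parameter and
$\lambda_t\to\infty$, the factor $\log r_t$ improves to
$\log\log\lambda_t+J_\omega(r_t)$, and neither term can be reduced in order.
In this class, $\lambda_t\to\infty$ ensures consistency exactly under the
square-Dini condition. An informed attacker who varies the flip probabilities
can remove the improvement while disclosing their values.

Our examples have two parameters and a complete graph. Two questions remain:
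to characterize the individual regressor sequences for which Algorithm~1 is
consistent, and to decide whether a recursion of the same complexity can avoid
the term $J_\omega$ for rough densities.

\end{document}
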